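# NON-UNIFORM LANGUAGE IDENTIFICATION VIA PAIRWISE THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mehrotra, Saberi, Velegkas, and Yi (2026) characterized the countable collections of languages that can be identified from a target-dependent number of distinct examples. We give a simpler proof of their theorem in full generality, finite languages included. The idea is to choose the sample thresholds before the learner, so that any two languages share fewer strings than the larger of their thresholds. The learner then never faces two candidates and needs no separate analysis for finite targets. In the other direction, one adversary proves both necessary conditions. The same argument determines exactly which thresholds are achievable, and it recovers the known uniform, union-form, and list characterizations.

## 1 INTRODUCTION

When two languages agree on the examples seen so far, which one should a learner favor? In the model of Gold (1967), a learner reads an enumeration of an unknown language from a known collection and must eventually settle on that language. *Non-uniform* identification also gives each target $L$ a threshold: the learner must be right as soon as it has read $d^*(L)$ distinct strings.

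Suppose that two infinite languages $K$ and $L$ share exactly ten strings. On those ten strings the learner can be right about only one of them, so one of the two thresholds must exceed ten. We are free to choose which. If instead the ten strings are all of $K$, we have no choice. The learner must eventually answer $K$ on them, so the threshold of $L$ must exceed ten.

We show that these constraints on pairs are the only constraints, and use this to simplify the proof of the following theorem.

### 1.1 Our Contributions

**Informal Theorem 1** (Mehrotra et al., 2026; see Theorem 3.1). *Non-uniform identification is possible exactly when distinct languages have finite intersections and no language has arbitrarily large proper sublanguages in the collection.*

Our contribution is the proof, which uses nothing beyond the definitions. It also gives a quantitative statement that, to our knowledge, has not been recorded before.

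**Informal Theorem 2** (Achievable thresholds; see Corollary 3.2). *Cap each proposed threshold at the size of its language. The proposed thresholds are achievable exactly when every two languages share fewer strings than the larger of their capped thresholds.*

**Technical Overview.** We charge each pairwise intersection to one of its two languages, and set each threshold just above the largest set charged to that language. The learner names a consistent language once its threshold has been reached. Two languages cannot both qualify, because one of them was charged for their intersection. We charge a language only for *proper* subsets of itself, so its threshold is reached on every enumeration, whether the language is finite or infinite. For necessity, we run the learner on an enumeration of $K\cap L$.

**Comparison with earlier proofs.** We know of two earlier proofs, both in Mehrotra et al. (2026): the proof of their Theorem 3.1, and the case $k=1$ of their Theorem 3.5 on lists. Each fixes a rule for choosing among consistent languages and then shows that the target eventually beats its competitors.

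| | Their Theorem 3.1 | Their Theorem 3.5, $k=1$ | This paper |
|---|---|---|---|
| Choice among candidates | first inclusion-minimal consistent language | the sample itself if it is in the collection, otherwise the first consistent language | none, since at most one qualifies |
| Finite targets | separate convergence argument | separate case | no separate treatment |
| Adversary arguments | two | two | one |
| Thresholds obtained | upper bounds | upper bounds | all achievable ones |

Both earlier proofs are already short and elementary, and what we save is the number of separate arguments. Our learner is defined from the thresholds, whereas theirs are not. This costs nothing in the theorem, which imposes no computability requirement.

### 1.2 Further Related Work

**Characteristic sets and teaching.** Giving each language a certificate, so that no two certificates conflict, is an established idea. It underlies characteristic sets (de la Higuera, 1997) and non-clashing teaching (Kirkpatrick et al., 2019). Mousawi & Zilles (2025) show that positive characteristic sets exist exactly when the tell-tales of Angluin (1980) do. Our condition on thresholds is a cardinality version of non-clashing, in which *any* $d(L)$ strings of $L$ must serve as its certificate. A pairwise-overlap criterion for uniform identification also appears in Yang et al. (2026, Proposition 19).

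**Language generation.** Charikar & Pabbaraju (2025a) bound the generation time of a language through its finite intersections with earlier languages. Our charging rule adapts this accounting to allow finite sublanguages. Presenting a whole intersection to the learner is also a known device (Charikar & Pabbaraju, 2025b; Li et al., 2026). Here it merges the two adversaries of Mehrotra et al. (2026).

## 2 PRELIMINARIES

A *language* is a nonempty set of finite strings over a finite alphabet. Fix a nonempty countable collection $\mathcal L=\{L_1,L_2,\dots\}$ of languages, listed without repetition. The words *earlier*, *later*, and *last* refer to this list. The letters $K$ and $L$ denote members of $\mathcal L$, and a *sublanguage* of $L$ is a member of $\mathcal L$ contained in $L$. We write $\mathbb N=\{1,2,\dots\}$.

An *enumeration* of a nonempty set of strings is an infinite sequence $x_1,x_2,\dots$ whose range is that set. We write $S_t=\{x_1,\dots,x_t\}$. Every finite sequence of strings from $L$ extends to an enumeration of $L$.

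An *identifier* $M$ is an arbitrary function from finite sequences of strings to $\mathcal L$ (equivalently, to indices). Its guess in round $t$ is $M(x_1,\dots,x_t)$. It *converges to* $L$ on a sequence if all but finitely many of its guesses are $L$.

**Definition 1** (Mehrotra et al., 2026). *An identifier* non-uniformly identifies $\mathcal L$ with thresholds $d^*:\mathcal L\to\mathbb N$ *if, for every $L$ and on every enumeration of $L$, it converges to $L$ and guesses $L$ in each round with $|S_t|\ge d^*(L)$. The identification is* uniform *if $d^*$ is constant.*

Convergence is a separate requirement because a finite language may have fewer than $d^*(L)$ strings.

## 3 OUR RESULTS

### 3.1 Characterization of Non-Uniform Identification

The main theorem is proved in Appendix A.1.

**Theorem 3.1** (Mehrotra et al., 2026, Theorem 3.1). *The collection $\mathcal L$ is non-uniformly identifiable if and only if:*

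1. *$K\cap L$ is finite whenever $K\ne L$; and*
2. *for each $L$, the sizes of the proper sublanguages of $L$ have a finite upper bound.*

Both directions pass through a function $d:\mathcal L\to\mathbb N$ satisfying

$$
d(L)\le |L|\ \text{ for all } L,\qquad |K\cap L|<\max\{d(K),d(L)\}\ \text{ for all } K\ne L. \tag{$\star$}
$$

The proof has three further consequences, derived in Appendix A.2. The *intersection dimension* $I(\mathcal C)$ is the supremum of $|K\cap L|$ over distinct $K,L\in\mathcal C$, taken to be $0$ if there is no such pair.

**Corollary 3.2** (Achievable thresholds). *The collection $\mathcal L$ can be non-uniformly identified with thresholds $d^*$ if and only if $d(L)=\min\{d^*(L),|L|\}$ satisfies $(\star)$.*

The next two statements recover Theorems 3.3 and 3.4 of Mehrotra et al. (2026).

**Corollary 3.3** (Uniform identification). *A common threshold $n\in\mathbb N$ is achievable if and only if $I(\mathcal L)<n$.*

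**Corollary 3.4** (Union form). *The collection $\mathcal L$ is non-uniformly identifiable if and only if it is the union of a chain $\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots$ in which each $\mathcal C_n$ has finite intersection dimension and is closed under taking sublanguages.*

### 3.2 $k$-list Identification

A *$k$-list identifier* outputs at most $k$ languages per round (Charikar et al., 2025). Definition 1 extends by reading "guesses $L$" as "includes $L$ in its list." The list itself need not stabilize. Our proof extends by replacing pairs with groups of $k+1$ (see Appendix A.3).

**Theorem 3.5** (Mehrotra et al., 2026, Theorem 3.5). *For $k\ge1$, the collection $\mathcal L$ is non-uniformly $k$-list identifiable if and only if:*

1. *any $k+1$ distinct languages have finite intersection; and*
2. *for any $k$ distinct languages, the other languages contained in all of them have bounded size.*

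## 4 CONCLUSION

Non-uniform identification amounts to deciding, for each pair of languages, which one must wait until their common strings can no longer account for the sample. The two conditions of Theorem 3.1 say that these decisions can be made so that each language waits for only finitely many distinct examples.

## A FULL PROOFS

### A.1 Proof of the Characterization

*Proof of Theorem 3.1.*

**Part 1 (Sufficiency):** For each pair $K\ne L$, charge the set $K\cap L$ to the last of $K,L$ that properly contains it; at least one does. A set charged to $L$ is either its intersection with one of the finitely many earlier languages, or is itself a later language $K\subsetneq L$. By Conditions (1) and (2), these sets have bounded size. Let $d(L)$ be the least positive integer exceeding all their sizes. They are proper subsets of $L$, and every intersection is charged, so $(\star)$ holds.

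Now guess $L$ whenever $S_t\subseteq L$ and $|S_t|\ge d(L)$, and guess $L_1$ if no language qualifies. By $(\star)$, two languages never qualify together. So on an enumeration of $L$, the guess is $L$ whenever $|S_t|\ge d(L)$. This holds for all large $t$, because $d(L)\le|L|$.

**Part 2 (Necessity):** Let $M$ identify $\mathcal L$ with thresholds $d^*$, and put $d(L)=\min\{d^*(L),|L|\}$. Suppose $|K\cap L|\ge\max\{d(K),d(L)\}$, and run $M$ on an enumeration of $K\cap L$. If $d(L)=|L|$, this is an enumeration of $L$. Otherwise, every long enough prefix has at least $d^*(L)$ distinct strings and extends to an enumeration of $L$. Either way, $M$ converges to $L$. By symmetry it converges to $K$, so $K=L$.

This proves $(\star)$, and with it Condition (1). If $K\subsetneq L$, then $d(K)\le|K|=|K\cap L|$, so $(\star)$ forces $|K|<d(L)$. This is Condition (2). □

### A.2 Proofs of the Corollaries

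*Proof of Corollary 3.2.* The identifier in Part 1 works for any $d$ satisfying $(\star)$, and here $d\le d^*$. Part 2 proves the converse. □

*Proof of Corollary 3.3.* Apply Corollary 3.2 with $d(L)=\min\{n,|L|\}$. Suppose $I(\mathcal L)<n$ and $K\ne L$. Then $K\cap L$ has fewer than $n$ strings and is a proper subset of one of the two languages, say $L$. Hence $|K\cap L|<d(L)$, and $(\star)$ holds. Conversely, $(\star)$ and $d\le n$ give $I(\mathcal L)<n$. □

*Proof of Corollary 3.4.* Given such a chain, any two languages lie in a common $\mathcal C_n$, which gives Condition (1) of Theorem 3.1. The proper sublanguages of $L\in\mathcal C_n$ lie in $\mathcal C_n$ and so have size at most $I(\mathcal C_n)$, which gives Condition (2).

Conversely, take $d$ from Part 2 and let $\mathcal C_n=\{L:d(L)\le n\}$, omitting any initial empty terms. These classes increase to $\mathcal L$, and $(\star)$ gives $I(\mathcal C_n)<n$. They are closed under sublanguages because $K\subsetneq L$ implies $d(K)\le|K|<d(L)$. □

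### A.3 Proof for $k$-list Identification

*Proof of Theorem 3.5.* Replace $(\star)$ by

$$
d(L)\le|L|\ \text{ for all }L,\qquad |K_0\cap\dots\cap K_k|<\max_j d(K_j)\ \text{ for all distinct }K_0,\dots,K_k\in\mathcal L. \tag{$\star_k$}
$$

**Part 1 (Sufficiency):** Charge $A=K_0\cap\dots\cap K_k$ to the last $K_j$ that properly contains it. At most one $K_j$ equals $A$. So if $A$ is charged to $L_i$, then either all $k+1$ languages are among $L_1,\dots,L_i$, or $k$ of them are and the remaining one is $A$. There are finitely many groups of languages among $L_1,\dots,L_i$, so Conditions (1) and (2) bound the sizes of the sets charged to $L_i$. Defining $d$ as before gives $(\star_k)$.

In round $t$, list every $L$ with $S_t\subseteq L$ and $|S_t|\ge d(L)$. By $(\star_k)$ there are at most $k$ of these. The target $L$ is listed whenever $|S_t|\ge d(L)$, which holds for all large $t$.

**Part 2 (Necessity):** Put $d(L)=\min\{d^*(L),|L|\}$. Suppose distinct $K_0,\dots,K_k$ violate $(\star_k)$, and present an enumeration of their intersection. As in Appendix A.1, each $K_j$ is listed in all but finitely many rounds, which is impossible with lists of size $k$.

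This proves $(\star_k)$, and with it Condition (1). If $K_0,\dots,K_k$ are distinct and $K_0\subseteq K_1\cap\dots\cap K_k$, then $d(K_0)\le|K_0|$ and $(\star_k)$ force $|K_0|<\max_{j\ge1}d(K_j)$. This is Condition (2). □
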